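\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Neff}{N_{\mathrm{eff}}}
\newcommand{\TV}{d_{\mathrm{TV}}}

\title{A Short Proof of the Risk Bound for\\ Domain-Adapted Diffusion Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A conditional independence test based on a diffusion model is only as reliable as the conditional law that the model has learned. Yang et al.\ (2026) train the model on a weighted pool of target and source data, and bound its target risk by a nonparametric rate in the effective sample size plus a transfer bias. Their proof passes through the score of the pooled distribution and imports a long network construction. We give a short proof that needs neither. The trained network is compared with one fixed network close to the target score, so that one exponential moment and one expansion of a square settle the statistical part. The fixed network comes from a power series in time with H\"older coefficients. We recover the theorem for the same estimator with the same logarithmic factors, and we need no smoothness of the sources or of the density ratios. The total variation and Type~I error bounds follow.
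\end{abstract}

\section{Introduction}

The conditional randomization test (CRT) of \citet{candes} examines the hypothesis
\[
H_0: X_0\perp\!\!\!\perp Y_0\mid Z_0
\]
by redrawing $X_0\in\R^{d_x}$ from its conditional law given $Z_0\in\R^{d_z}$. When this law is estimated, the guarantee on the level weakens by $n_0$ times the total variation (TV) error, where $n_0$ is the size of the test sample \citep{berrett}. A training sample of comparable size is too small to make this term negligible.

\citet{yang} therefore bring in data from $K$ other domains. Their estimator, DA-Diff, is a conditional diffusion model fitted by weighted empirical risk minimization (ERM), and the resulting test is called DA-CIT. Their main result, Theorem~1, bounds the target score-matching risk of DA-Diff. Their Theorems~2 and~3, on TV error and Type~I error, are deduced from it.

Their proof, the only one we know of, is centered at the score of the weighted mixture of all domains. This score has to be identified, shown to come from a H\"older density, and compared with the target score through density ratios. Its loss is unbounded, so it also needs a posterior-moment envelope and a truncation. A ghost sample and a self-normalized Bernstein bound then control the truncated process. Network approximation of the score is imported from \citet{fu}.

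The present proof differs in three ways.
\begin{itemize}
\item[1.] \textbf{The mixture score never appears.} We center the argument at a fixed network $\bar s$ that approximates the \emph{target} score. The transfer bias is then the cross term in the expansion of a square (Lemma~\ref{lem_oracle}).
\item[2.] \textbf{The loss is never truncated.} Both $\bar s$ and the estimator lie in the network class, where the loss is bounded. The only concentration tool is $e^{-y}\le 1-y+y^2$ for $|y|\le1$.
\item[3.] \textbf{Score approximation is proved rather than imported.} The score is locally a power series in time whose coefficients are H\"older in $(x,z)$ (Lemma~\ref{lem_series}). Standard networks for H\"older functions and for products then suffice (Lemma~\ref{lem_approx}). No network has to compute a Gaussian integral, a quotient or the noise schedule.
\end{itemize}
The general techniques behind these steps are known, and Appendix~\ref{app_related} credits them.

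\section{Preliminary}

The setting is that of \citet{yang}. We write $d=d_x+d_z$ and $u=(x,z)$. The Euclidean norm is $|\cdot|$, and $\xi$ is an independent $\mathcal N(0,I_{d_x})$ vector.

\subsection{Conditional randomization tests (CRT)}

The target data are $2n_0$ i.i.d.\ copies of $(X_0,Y_0,Z_0)$. One half is used to train an estimate $\widehat P(\cdot|z)$ of $P_0(\cdot|z)$. Call the other half $(\mathbf X,\mathbf Y,\mathbf Z)$. Draw $\mathbf X^{(1)},\dots,\mathbf X^{(n_B)}$ independently from $\prod_{i\le n_0}\widehat P(\cdot|z_i)$. For a fixed statistic $\mathbb T$, the $p$-value is
\[
p=\frac{1+\#\{b:\mathbb T(\mathbf X^{(b)},\mathbf Y,\mathbf Z)\ge\mathbb T(\mathbf X,\mathbf Y,\mathbf Z)\}}{1+n_B}.
\]

\subsection{Diffusion model}

Let $P_0$ be the target law of $(X,Z)$ and $P_1,\dots,P_K$ the source laws, with densities $p_k(x|z)p_k(z)$. Put $a_t=e^{-t/2}$ and $\sigma_t^2=1-e^{-t}$. Under $P_k$, the Ornstein--Uhlenbeck process started at $X$ is distributed at time $t$ as $a_tX+\sigma_t\xi$. Its conditional density is $p_{k,t}(x|z)$, and its score is $s_k^*=\nabla_x\log p_{k,t}$.

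Fix $0<t_0<T$. For a law $P$ of $(X,Z)$ and a vector field $g$, set
\[
\|g\|_P^2=\frac1{T-t_0}\int_{t_0}^T\E\,|g(a_tX+\sigma_t\xi,Z,t)|^2\,dt .
\]
This expression is linear in $P$. We abbreviate $\|\cdot\|_{P_k}$ to $\|\cdot\|_k$, and write $\|\cdot\|_{[u]}$ when $P$ is the point mass at $u$. The risk and the denoising loss are
\[
\cR_k(s)=\|s-s_k^*\|_k^2,\qquad
\ell(u;s)=\frac1{T-t_0}\int_{t_0}^T\E\,\bigl|s(a_tx+\sigma_t\xi,z,t)+\xi/\sigma_t\bigr|^2dt .
\]
Since $s_k^*$ is the conditional mean of $-\xi/\sigma_t$ given $(a_tX+\sigma_t\xi,Z)$, we have the identity of \citet{vincent}:
\begin{equation}\label{eq_vincent}
\E_{P_k}[\ell(\cdot\,;s)-\ell(\cdot\,;s')]=\cR_k(s)-\cR_k(s').
\end{equation}
A field $s$ generates samples given $z$ by running
\begin{equation}\label{eq_reverse}
dV_r=\bigl[\tfrac12V_r+s(V_r,z,T-r)\bigr]dr+d\overline B_r,\qquad V_0\sim\mathcal N(0,I_{d_x}),
\end{equation}
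up to time $T-t_0$, where $\overline B$ is a Brownian motion.

\subsection{Domain adaptation through weighted ERM}

Domain $k$ supplies $n_k$ training points $U_{k,i}\sim P_k$, all independent. Fix weights $w_1,\dots,w_K\ge0$ with $W_N:=\sum_{k\ge1}w_kn_k>0$, and put $w_0=1$. Define
\[
\pi_k=\frac{w_kn_k}{n_0+W_N},\qquad
P_w=\sum_{k=0}^K\pi_kP_k,\qquad
P_{w,\mathbf n}=\sum_{k=0}^K\frac{\pi_k}{n_k}\sum_{i=1}^{n_k}\delta_{U_{k,i}},
\]
and $\overline w=(w_kn_k/W_N)_{k=1}^K$. We write $Ph$ for $\int h\,dP$. The DA-Diff estimator $\widehat s_w$ is a measurable minimizer of $P_{w,\mathbf n}\ell(\cdot\,;s)$ over the ReLU class $\cF$ specified in Appendix~\ref{app_proof}. The law it generates through (\ref{eq_reverse}) is $\widehat P_w(\cdot|z)$. DA-CIT is the CRT with $\widehat P=\widehat P_w$.

\section{Theoretical results}

Theorems~\ref{thm_risk}--\ref{thm_type1} below contain the theorems of \citet{yang} with the same numbers. The statistical argument is in Appendix~\ref{app_oracle} and the approximation argument is in Appendix~\ref{app_approx}. They are combined in Appendix~\ref{app_thm1}. The two consequences are derived in Appendices~\ref{app_tv} and~\ref{app_type1}.

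\subsection{Domain-adapted diffusion model (DA-Diff)}

\begin{assumption}[Transferability]\label{as_transfer}
There are constants $0<C_{\mathrm{dr}}\le1\le C_{\mathrm{DR}}$ such that, for almost every $z$,
\[
C_{\mathrm{dr}}\max_{1\le k\le K}p_k(z)\le p_0(z)\le C_{\mathrm{DR}}\sum_{k=1}^K\overline w_kp_k(z).
\]
\end{assumption}

\begin{assumption}[Smoothness and tails]\label{as_smooth}
There are positive constants $\beta,B,C_f,C_x,C_z$ such that
\[
p_k(x|z)=e^{-C_x|x|^2/2}f_k(x,z),\qquad C_f\le f_k\le B,\qquad k=0,\dots,K.
\]
The target satisfies $\|f_0\|_{\cH^\beta(\R^d)}\le B$ and $p_0(z)\lesssim e^{-C_z|z|^2/2}$.
\end{assumption}

\begin{thm}[Target score-matching risk]\label{thm_risk}
Define $\Gamma=\beta/(d+2\beta)$, $\nu=\max\{18,\beta+1\}$ and
\[
\Neff=\frac{(n_0+W_N)^2}{n_0+\sum_{k\ge1}w_k^2n_k},\qquad
G_{ij}=\langle s_0^*-s_i^*,s_0^*-s_j^*\rangle_0,\qquad
\Delta_w=\sum_{k=1}^K\pi_k\sqrt{G_{kk}} .
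\]
Let Assumptions~\ref{as_transfer} and~\ref{as_smooth} hold, together with
\begin{equation}\label{eq_weights}
\max\{1,w_1,\dots,w_K\}\lesssim\frac{n_0+\sum_{k\ge1}w_k^2n_k}{n_0+W_N}.
\end{equation}
Then, with $t_0$, $T$ and $\cF$ as in (\ref{eq_tuning}),
\begin{equation}\label{eq_main}
\E\,\cR_0(\widehat s_w)\lesssim\Neff^{-2\Gamma}(\log\Neff)^{\nu}+\Delta_w^2,
\end{equation}
and
\begin{equation}\label{eq_bias}
\Delta_w^2\le\frac{W_N^2}{(n_0+W_N)^2}\bigl[\overline w^\top G\overline w+\operatorname{diag}(G)^\top\overline w\bigr].
\end{equation}
\end{thm}

As in the original, $\Neff$ is taken sufficiently large. Implicit constants depend only on the dimensions and on the constants in the assumptions, in (\ref{eq_weights}) and in (\ref{eq_tuning}).

\begin{remark}
The hypotheses of \citet{yang} imply ours. They assume the overlap inequalities $p_0$-almost everywhere and also $p_k(z)=p_0(z)q_k(z)$, which together give Assumption~\ref{as_transfer}. They further require every $f_k$ and $q_k$ to be $\beta$-H\"older and $G_{kk}=O(n_0^{-2\gamma})$. These further requirements are not needed for Theorem~\ref{thm_risk}. The exponent $\nu$ equals the one obtained in their proof.
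\end{remark}

\begin{thm}[Target TV error]\label{thm_tv}
In the setting of Theorem~\ref{thm_risk}, let $T\ge2\Gamma\log\Neff$ and $t_0\le1/\Neff$. Then
\[
\E\,\TV\bigl(P_0(\cdot|Z_0),\widehat P_w(\cdot|Z_0)\bigr)\lesssim
\varepsilon_w:=\Neff^{-\Gamma}(\log\Neff)^{(\nu+1)/2}+\Delta_w\sqrt{\log\Neff},
\]
where $Z_0\sim p_0$ is independent of the training data.
\end{thm}

The conditions on $T$ and $t_0$ cover the values $T=2\Gamma\log\Neff$ and $t_0=\Neff^{-4\Gamma-1}$ that \citet{yang} use for this result.

\subsection{Domain-adapted conditional independence test (DA-CIT)}

\begin{thm}[Type~I error]\label{thm_type1}
In the setting of Theorem~\ref{thm_tv} and under $H_0$, the DA-CIT $p$-value satisfies $\mathbb P(p\le\alpha)\le\alpha+O(n_0\varepsilon_w)$ for every $\alpha\in(0,1)$.
\end{thm}

Suppose that $\max_kG_{kk}=O(n_0^{-2\gamma})$ with $\gamma>1$. The excess error then tends to zero if $\Neff\ge n_0^{a}$ for some $a>1/\Gamma$ and $\log\Neff=o(n_0^{2\gamma-2})$. This includes the growth regime of \citet{yang}.

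\section{Conclusion}

The risk bound for DA-Diff follows from a least-squares oracle inequality and an approximation of the target score alone. The sources enter only through their overlap with the target and the numbers $G_{kk}$. Like the original theorems, ours concern deterministic weights, an exact minimizer and the continuous-time sampler. They do not cover weights selected from the training data.

\appendix

\section{Related work}\label{app_related}

\subsection{Score approximation for diffusion models}

\citet{oko} and \citet{fu} expand the density in a local basis and build networks for the diffused basis functions and for the quotient that gives the score. The density model of Assumption~\ref{as_smooth}, the Gaussian computation (\ref{eq_density}) and the rate in Lemma~\ref{lem_approx} are those of \citet{fu}. Only the proof of that lemma differs here.

\citet{sal} shortened such arguments by first proving regularity of the score and then applying generic approximation theorems. We follow that plan. Their estimator uses separate tanh networks on many time intervals, whereas DA-Diff requires one conditional ReLU network. \citet{gao} use joint analyticity of the denoiser in space and noise level. They keep the denominator away from zero by reweighting the posterior at a real center, a device they attribute to earlier work of Gao et al.\ on complex time in flow matching. Lemma~\ref{lem_series} uses the same device. We apply Cauchy's estimate in the H\"older norm of $(x,z)$, which handles the unsmoothed covariate and all noise levels at once.

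\subsection{Domain adaptation and weighted ERM}

\citet{brockA} prove fast rates for weighted ERM in terms of the effective sample size. \citet{brockB} point out that the minimizer of the mixture risk is awkward under covariate shift, and work with minimizers inside the class. Comparison with a fixed approximant is classical for sieve estimators. Subtracting a quadratic term from an empirical process to avoid localization appears in \citet{wegkamp}, \citet{lecue} and \citet{liang}. Variance bounds for the denoising loss, centered at a true score, are given by \citet{holk}, \citet{yp}, \citet{yang} and \citet{zhu}. Inequality (\ref{eq_lip}) is the version for two bounded fields. The parameter count in Appendix~\ref{app_thm1} is the usual one \citep{sh}. The deductions of Theorems~\ref{thm_tv} and~\ref{thm_type1} follow \citet{chen} and \citet{berrett}.

\section{Proof of Theorems}\label{app_proof}

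\paragraph{H\"older function class.}
Let $Q$ be $\R^d$ or a cube. The norm $\|f\|_{\cH^\beta(Q)}$ is the largest supremum norm of a derivative of order at most $\lfloor\beta\rfloor$. If $\beta$ is not an integer, we add the largest $(\beta-\lfloor\beta\rfloor)$-H\"older seminorm of a derivative of order $\lfloor\beta\rfloor$. The product and chain rules give three facts, also for complex-valued functions, with constants independent of $Q$. Bounded derivatives up to order $\lceil\beta\rceil$ imply a bounded norm. Products satisfy $\|fg\|_{\cH^\beta}\lesssim\|f\|_{\cH^\beta}\|g\|_{\cH^\beta}$. If $\|f\|_{\cH^\beta}\lesssim1$ and $|f|\gtrsim1$, then $\|1/f\|_{\cH^\beta}\lesssim1$.

\paragraph{ReLU neural network class.}
The class $\cF$ consists of the ReLU networks $s:\R^{d+1}\to\R^{d_x}$ with $L$ layers, width at most $W$, at most $S$ nonzero parameters, all parameters in $[-\kappa,\kappa]$, and $\sup_u\|s(u,t)\|_\infty\le M_t$. We use the orders chosen by \citet{yang}. With an integer $N\asymp\Neff^{d/(d+2\beta)}$ and a sufficiently large constant $C_M$, they are
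\begin{equation}\label{eq_tuning}
\begin{gathered}
T\asymp\log(1/t_0)\asymp\log N,\qquad M_t=C_M\sqrt{\log N}/\sigma_t,\\
W\asymp N\log^7N,\qquad S\asymp N\log^9N,\qquad L\asymp\log\kappa\asymp\log^4N.
\end{gathered}
\end{equation}
Since $\frac12\min\{t,1\}\le\sigma_t^2\le\min\{t,1\}$, we have
\begin{equation}\label{eq_time}
\frac1{T-t_0}\int_{t_0}^T\sigma_t^{-2}\,dt\lesssim1 .
\end{equation}
Hence $0\le\ell(u;s)\le M$ for all $u\in\R^d$ and $s\in\cF$, with $M\asymp\log N$. The square root of $\ell$ is an $L^2$ norm, so the triangle inequality gives
\begin{equation}\label{eq_lip}
|\ell(u;s)-\ell(u;s')|\le2\sqrt M\,\|s-s'\|_{[u]},\qquad s,s'\in\cF.
\end{equation}

\subsection{Bounding the estimation error and the transfer bias}\label{app_oracle}

The ratio $p_k(x|z)/p_0(x|z)$ lies between $C_f/B$ and $B/C_f$. With $\Lambda=(B/C_f)\max\{C_{\mathrm{dr}}^{-1},C_{\mathrm{DR}}\}$, Assumption~\ref{as_transfer} therefore gives
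\begin{equation}\label{eq_overlap}
P_k\le\Lambda P_0\quad(0\le k\le K),\qquad P_0\le\Lambda P_w .
\end{equation}
Condition (\ref{eq_weights}) says exactly that $\lambda:=\max_k\pi_k/n_k\lesssim1/\Neff$.

\begin{lem}[Oracle inequality]\label{lem_oracle}
Let $\cF_\epsilon\subset\cF$ be finite. Suppose that each $s\in\cF$ has an $s'\in\cF_\epsilon$ with $|\ell(u;s)-\ell(u;s')|\le\epsilon(1+|u|)$ for all $u$. Then, for every fixed $\bar s\in\cF$,
\[
\E\,\cR_0(\widehat s_w)\lesssim\cR_0(\bar s)+\Delta_w^2+M\lambda\log|\cF_\epsilon|+\epsilon .
\]
\end{lem}

\begin{proof}
Put $h_s=\ell(\cdot\,;s)-\ell(\cdot\,;\bar s)$, so that $|h_s|\le M$. Define
\[
\Psi(s)=(P_w-P_{w,\mathbf n})h_s-\frac{P_wh_s^2}{8M},\qquad\theta=\frac1{8M\lambda}.
\]
Apply $e^{-y}\le1-y+y^2$ to $y=\theta(\pi_k/n_k)h_s(U_{k,i})$, which lies in $[-1,1]$. This gives
\[
\E e^{-y}\le\exp(-\E y+\E y^2)\le\exp\Bigl\{\theta\frac{\pi_k}{n_k}\Bigl(-P_kh_s+\frac{P_kh_s^2}{8M}\Bigr)\Bigr\}.
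\]
Multiplying over the independent observations shows that $\E e^{\theta\Psi(s)}\le1$. By Jensen's inequality, $\E\max_{\cF_\epsilon}\Psi\le\theta^{-1}\log|\cF_\epsilon|$. Replacing $s$ by $s'$ changes $\Psi$ by at most $\epsilon(2P_w+P_{w,\mathbf n})(1+|u|)$. This has mean $O(\epsilon)$, because $P_w\le\Lambda P_0$ and $P_0$ has Gaussian tails. Thus
\begin{equation}\label{eq_psi}
\E\,\Psi(\widehat s_w)\le8M\lambda\log|\cF_\epsilon|+O(\epsilon).
\end{equation}

Now let $g=\widehat s_w-\bar s$ and $h=h_{\widehat s_w}$. Minimality of $\widehat s_w$ gives $P_{w,\mathbf n}h\le0$, and (\ref{eq_lip}) gives $P_wh^2\le4M\|g\|_{P_w}^2$. Therefore
\[
P_wh\le\Psi(\widehat s_w)+\tfrac12\|g\|_{P_w}^2 .
\]
For a lower bound, use (\ref{eq_vincent}), expand the square, and apply Cauchy--Schwarz and (\ref{eq_overlap}):
\[
P_wh=\|g\|_{P_w}^2+2\sum_{k=0}^K\pi_k\langle g,\bar s-s_k^*\rangle_k\ge\|g\|_{P_w}^2-2\Lambda D\|g\|_0 .
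\]
Here $D:=\sum_{k=0}^K\pi_k\|\bar s-s_k^*\|_0\le\cR_0(\bar s)^{1/2}+\Delta_w$. The two bounds and (\ref{eq_overlap}) yield
\[
\frac{\|g\|_0^2}{2\Lambda}\le\tfrac12\|g\|_{P_w}^2\le\Psi(\widehat s_w)+2\Lambda D\|g\|_0\le\Psi(\widehat s_w)+\frac{\|g\|_0^2}{4\Lambda}+4\Lambda^3D^2 .
\]
So $\|g\|_0^2\le4\Lambda\Psi(\widehat s_w)+16\Lambda^4D^2$. The lemma follows from (\ref{eq_psi}) and $\cR_0(\widehat s_w)\le2\|g\|_0^2+2\cR_0(\bar s)$.
\end{proof}

\subsection{Bounding the approximation error}\label{app_approx}

This subsection proves the bound that \citet{yang} take from Proposition~C.4 of \citet{fu}. Put
\[
v_t=a_t^2+C_x\sigma_t^2\asymp1,\qquad\mu_t=a_t/v_t\lesssim1,\qquad\tau_t=\sigma_t/\sqrt{v_t}\asymp\sigma_t .
\]
Completing the square in the convolution that defines $p_{0,t}$ gives
\begin{equation}\label{eq_density}
p_{0,t}(x|z)=v_t^{-d_x/2}e^{-C_x|x|^2/(2v_t)}\,\E f_0(\mu_tx+\tau_t\xi,z).
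\end{equation}
Differentiate in $x$, with the derivative placed on the Gaussian kernel. This gives
\begin{equation}\label{eq_score}
s_0^*(x,z,t)=-\frac{C_xx}{v_t}+\frac{\mu_t}{\tau_t}\,\frac{\E[\xi f_0(\mu_tx+\tau_t\xi,z)]}{\E f_0(\mu_tx+\tau_t\xi,z)} .
\end{equation}
In particular, for some $c>0$ and all $t>0$,
\begin{equation}\label{eq_growth}
|s_0^*(u,t)|\lesssim|x|+1/\sigma_t,\qquad p_{0,t}(x|z)p_0(z)\lesssim e^{-c|u|^2}.
\end{equation}

\begin{lem}[Power series in time]\label{lem_series}
There is a constant $\delta\in(0,1)$ with the following property. Let $R\ge1$, $Q=[-R,R]^d$, $t>0$ and $r_t=\delta\sigma_t^2/R$. Then
\[
s_0^*(u,t+r_t\rho)=\sum_{m\ge0}c_{t,m}(u)\rho^m\qquad(u\in Q,\ -1<\rho<1),
\]
where $\|c_{t,m}\|_{\cH^\beta(Q)}\lesssim R/\sigma_t$ uniformly in $m$, $t$ and $R$.
\end{lem}

\begin{proof}
Write (\ref{eq_score}) at a time $t'>0$ with integration variable $\zeta$. Substitute $\mu_{t'}x+\tau_{t'}\zeta=\mu_tx+\tau_t\xi$, so that the argument of $f_0$ no longer depends on $t'$. The Jacobians cancel, leaving
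\begin{equation}\label{eq_frozen}
s_0^*(u,t')=-\frac{C_xx}{v_{t'}}+\frac{\mu_{t'}}{\tau_{t'}}\,
\frac{\int\zeta\,e^{-\zeta^\top\zeta/2}f_0(\mu_tx+\tau_t\xi,z)\,d\xi}{\int e^{-\zeta^\top\zeta/2}f_0(\mu_tx+\tau_t\xi,z)\,d\xi},
\qquad\zeta=\omega\xi+bx,
\end{equation}
where $\omega=\tau_t/\tau_{t'}$ and $b=(\mu_t-\mu_{t'})/\tau_{t'}$.

Now let $t'$ be complex with $|t'-t|<2r_t$, and let $\delta$ be small. Passing from $t$ to $t'$ multiplies $a_t$, $v_t$ and $\mu_t$ by $1+O(r_t)$. It changes $\sigma_t^2$ by $O(r_t)=O(\delta\sigma_t^2)$. With the principal square root, $\tau_{t'}$ is therefore holomorphic, $\omega=1+O(\delta)$ and $b=O(\delta/R)$. On $Q$ it follows that
\[
|\zeta-\xi|\lesssim\delta(1+|\xi|),\qquad\bigl|\zeta^\top\zeta-|\xi|^2\bigr|\lesssim\delta(1+|\xi|^2).
\]
Using $|e^y-1|\le|y|e^{|y|}$, we obtain
\[
\bigl|e^{-\zeta^\top\zeta/2}-e^{-|\xi|^2/2}\bigr|\lesssim\delta\,e^{-|\xi|^2/3}.
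\]
The denominator in (\ref{eq_frozen}) thus has modulus at least $(2\pi)^{d_x/2}C_f-O(\delta)\gtrsim1$. Hence (\ref{eq_frozen}) extends $s_0^*(u,\cdot)$ holomorphically to the disc.

An $x$-derivative of $e^{-\zeta^\top\zeta/2}$ or of $\zeta e^{-\zeta^\top\zeta/2}$ is a polynomial in $(\zeta,b)$ times $e^{-\zeta^\top\zeta/2}$. Both kernels therefore have $\cH^\beta(Q)$ norm $O(e^{-|\xi|^2/4})$. The function $u\mapsto f_0(\mu_tx+\tau_t\xi,z)$ has norm $O(1)$ for every $\xi$. By the product and reciprocal rules, both integrals and their quotient have norm $O(1)$. So $\|s_0^*(\cdot,t')\|_{\cH^\beta(Q)}\lesssim R/\sigma_t$ throughout the disc. Cauchy's formula
\[
c_{t,m}(u)=\frac1{2\pi}\int_0^{2\pi}s_0^*(u,t+r_te^{i\vartheta})e^{-im\vartheta}\,d\vartheta
\]
passes this bound to the Taylor coefficients. They are real because $s_0^*$ is real at real times.
\end{proof}

We use two general results of \citet{sh}, which build on \citet{yarotsky}.
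\begin{itemize}
\item[(H)] Let $\|f\|_{\cH^\beta([0,1]^d)}\le1$ and let $N$ be large. Some ReLU network of width $O(N)$ and depth $O(\log N)$, with $O(N\log N)$ nonzero parameters in $[-1,1]$, approximates $f$ uniformly within $O(N^{-\beta/d})$. This is his Theorem~5 with $m=\lceil(1+\beta/d)\log_2N\rceil$.
\item[(P)] Let $0<\eta<1/2$. Some ReLU network of constant width and depth $O(\log(1/\eta))$, with bounded parameters, approximates $(y,y')\mapsto yy'$ on $[0,1]^2$ within $\eta$. This is his Lemma~A.2.
\end{itemize}
ReLU networks compute the identity and clipping to an interval exactly. By an affine change of variables and clipping, (P) also holds on $[-1,1]^2$ with output in $[-1,1]$. Chaining this network multiplies $k$ numbers in $[-1,1]$ with error at most $k\eta$.

\begin{lem}[Approximation of the target score]\label{lem_approx}
Some $\bar s\in\cF$ satisfies $\cR_0(\bar s)\lesssim N^{-2\beta/d}(\log N)^{\beta+1}$.
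\end{lem}

\begin{proof}
Take $R=C_R\sqrt{\log N}$, with $C_R$ large enough that $e^{-cR^2/2}\le N^{-2\beta/d}$ for the $c$ of (\ref{eq_growth}). The network first clips its input to $Q\times[t_0,T]$, so it suffices to define it there. We treat each output coordinate separately.

\emph{Construction.} Starting at $t_0$, set $t_{j+1}=t_j+r_{t_j}/2$, and stop at the first $t_J\ge T$. Each step has length at least $\delta\min\{t_j,1\}/(4R)$. Hence
\[
J\lesssim R\bigl(\log(1/t_0)+T\bigr)\lesssim\log^{3/2}N.
\]
Let $\phi_0,\dots,\phi_J$ be the piecewise linear hat functions of this grid, which sum to one. Let $\rho_j(t)$ be $(t-t_j)/r_{t_j}$ clipped to $[-1,1]$. Both are networks of constant size. Since $r_t$ increases with $t$, we have $|t-t_j|\le r_{t_j}/2$ on the support of $\phi_j$. There $|\rho_j|\le1/2$ and $\sigma_t\asymp\sigma_{t_j}$.

Let $A_j\asymp R/\sigma_{t_j}$ bound the norms of the $c_{t_j,m}$ in Lemma~\ref{lem_series}. Rescaling $Q$ to the unit cube multiplies H\"older norms by at most $(2R)^\beta$. So (H), followed by clipping, gives networks $\tilde c_{j,m}$ with values in $[-1,1]$ that are within $O(R^\beta N^{-\beta/d})$ of $c_{t_j,m}/A_j$ on $Q$. With $m_0=\lceil(\beta/d)\log_2N\rceil$, consider
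\begin{equation}\label{eq_network}
\sum_{j=0}^J\sum_{m<m_0}A_j\,\phi_j(t)\,\rho_j(t)^m\,\tilde c_{j,m}(u).
\end{equation}
Define $\bar s$ by evaluating each product $\phi_j\rho_j^m\tilde c_{j,m}$ through (P), with $\eta=N^{-1-\beta/d}/\max_jA_j$. Note that $\log(1/\eta)\lesssim\log N$.

\emph{Error.} By Lemma~\ref{lem_series} and $|\rho_j|\le1/2$, the sum (\ref{eq_network}) differs from $s_0^*$ by at most a constant times
\[
\sum_j\phi_j(t)A_j\bigl(R^\beta N^{-\beta/d}+2^{-m_0}\bigr).
\]
The approximate products add $O(Jm_0^2N^{-1-\beta/d})$. Thus
\begin{equation}\label{eq_uniform}
|\bar s(u,t)-s_0^*(u,t)|\lesssim R^{\beta+1}N^{-\beta/d}/\sigma_t\qquad\text{on }Q\times[t_0,T].
\end{equation}
By (\ref{eq_growth}), (\ref{eq_uniform}) and the input clipping, $|\bar s(u,t)|\lesssim R/\sigma_t$ everywhere. At time $t$, the complement of $Q$ therefore contributes to the mean squared error at most a constant times
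\[
\sigma_t^{-2}\int_{|u|>R}|u|^2e^{-c|u|^2}\,du\lesssim\sigma_t^{-2}e^{-cR^2/2}\le\sigma_t^{-2}N^{-2\beta/d}.
\]
Adding the square of (\ref{eq_uniform}) and averaging by (\ref{eq_time}) gives the claimed risk.

\emph{Size.} The network sums $O(Jm_0)=O(\log^{5/2}N)$ branches. Each has width $O(N)$, depth $O(\log^2N)$ and $O(N\log N)$ nonzero parameters, all of magnitude at most $N^{O(1)}$. Padding the output with identity layers up to depth $L$ costs $O(L)$ more parameters. These sizes fit within (\ref{eq_tuning}) for large $N$. The bound $|\bar s|\lesssim R/\sigma_t$ gives the envelope $M_t$ once $C_M$ is large. Hence $\bar s\in\cF$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm_risk}}\label{app_thm1}

It remains to find $\cF_\epsilon$, which we do for $\epsilon=1/\Neff$. Pad all hidden layers with zeros to width $W$, and put $H=\kappa(W+1)$. On input $y$, the entries of layer $l$ are at most $H^l(1+|y|)$ in absolute value. If the parameters of $s,s'\in\cF$ differ by at most $\eta$, the largest difference $e_l$ in layer $l$ satisfies
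\[
e_l\le He_{l-1}+\eta H^l(1+|y|),\qquad e_0=0.
\]
So $e_L\le\eta LH^L(1+|y|)$. Taking $y=(a_tx+\sigma_t\xi,z,t)$ in (\ref{eq_lip}) gives
\[
|\ell(u;s)-\ell(u;s')|\le C\eta\sqrt M\,LH^LT\,(1+|u|).
\]
Choose $\eta$ so that the right side equals $\epsilon(1+|u|)$. Then $\log(1/\eta)\lesssim L\log H$.

Split $[-\kappa,\kappa]$ into intervals of length at most $\eta$. Classify the members of $\cF$ by the positions of their nonzero parameters and the intervals that contain them. There are at most $(1+L(W+1)^2\lceil2\kappa/\eta\rceil)^S$ classes. Let $\cF_\epsilon$ contain one member of each nonempty class. Then
\[
\log|\cF_\epsilon|\lesssim SL\log H\lesssim N\log^{17}N.
\]
Since $M\asymp\log N$ and $\lambda\lesssim1/\Neff$, Lemmas~\ref{lem_oracle} and~\ref{lem_approx} give
\[
\E\,\cR_0(\widehat s_w)\lesssim N^{-2\beta/d}(\log N)^{\beta+1}+\frac{N\log^{18}N}{\Neff}+\Delta_w^2 .
\]
This is (\ref{eq_main}), because $N^{-2\beta/d}\asymp N/\Neff\asymp\Neff^{-2\Gamma}$.

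Finally, $\pi_k=\overline w_kW_N/(n_0+W_N)$ for $k\ge1$. Jensen's inequality gives $(\sum_k\overline w_k\sqrt{G_{kk}})^2\le\operatorname{diag}(G)^\top\overline w$, and $\overline w^\top G\overline w\ge0$ because $G$ is a Gram matrix. This proves (\ref{eq_bias}). \hfill$\square$

\subsection{The TV error bound of DA-Diff}\label{app_tv}

\begin{proof}[Proof of Theorem~\ref{thm_tv}]
Fix $z$ and the training data. Started from $p_{0,T}(\cdot|z)$ and driven by $s_0^*$, equation (\ref{eq_reverse}) has marginals $p_{0,T-r}(\cdot|z)$ \citep{hp}. Compare it with the process that has the same initial law and is driven by $\widehat s_w$. Both drifts are locally Lipschitz and of linear growth, by (\ref{eq_score}) and (\ref{eq_growth}). Under linear growth Girsanov's theorem applies \citep[Corollary~3.5.16]{ks}. The relative entropy of the first path law with respect to the second is therefore $I(z)/2$, where
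\[
I(z)=\int_{t_0}^T\!\!\int|\widehat s_w-s_0^*|^2(x,z,t)\,p_{0,t}(x|z)\,dx\,dt .
\]
Pinsker's inequality and the contraction of TV under Markov kernels give
\[
\TV\bigl(P_0(\cdot|z),\widehat P_w(\cdot|z)\bigr)\le\TV\bigl(p_0(\cdot|z),p_{0,t_0}(\cdot|z)\bigr)+\tfrac12\sqrt{I(z)}+\TV\bigl(p_{0,T}(\cdot|z),\mathcal N(0,I_{d_x})\bigr).
\]

For the first term, note that $v_t,\mu_t=1+O(t)$ and $\tau_t=O(\sqrt t)$, and that $f_0$ is $(\beta\wedge1)$-H\"older. By (\ref{eq_density}), for some $c'>0$,
\[
|p_{0,t_0}(x|z)-p_0(x|z)|\lesssim t_0^{(\beta\wedge1)/2}e^{-c'|x|^2}.
\]
Since $d\ge2$, we have $\Gamma\le(\beta\wedge1)/2$. The first term is thus $O(\Neff^{-\Gamma})$.

By Jensen's inequality, the second term has mean at most $\sqrt{T\,\E\,\cR_0(\widehat s_w)}$. This is $O(\varepsilon_w)$ by Theorem~\ref{thm_risk}.

For the third term, convexity of relative entropy gives
\[
\mathrm{KL}\bigl(p_{0,T}(\cdot|z)\,\|\,\mathcal N(0,I_{d_x})\bigr)\le\tfrac12a_T^2\,\E\bigl[|X_0|^2\mid Z_0=z\bigr]+\tfrac{d_x}2(\sigma_T^2-1-\log\sigma_T^2)\lesssim e^{-T}.
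\]
By Pinsker's inequality, this term is $O(e^{-T/2})=O(\Neff^{-\Gamma})$.
\end{proof}

\subsection{Type~I error control of DA-CIT}\label{app_type1}

\begin{proof}[Proof of Theorem~\ref{thm_type1}]
Condition on the training data and on $(\mathbf Y,\mathbf Z)$. Under $H_0$, the law of $\mathbf X$ is $\prod_iP_0(\cdot|z_i)$. If it were $\prod_i\widehat P_w(\cdot|z_i)$, then $\mathbf X,\mathbf X^{(1)},\dots,\mathbf X^{(n_B)}$ would be exchangeable, and $\{p\le\alpha\}$ would have probability at most $\alpha$. The two product laws differ in TV by at most $\sum_{i\le n_0}\TV(P_0(\cdot|z_i),\widehat P_w(\cdot|z_i))$. Take expectations and apply Theorem~\ref{thm_tv}.
\end{proof}

\end{document}
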